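# A Short Convergence Proof for Maximum Entropy Density Estimation with Generalized Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudík, Phillips, and Schapire (2007) proved that their selective-update and parallel-update algorithms solve the generalized maximum entropy problem for every decomposable convex potential, even when the dual optimum is not attained. We give a short, self-contained proof under the same assumptions. At a cluster point of the computed distributions, the dual objective splits into functions of one variable, up to an error that vanishes along a subsequence. Comparing the slopes of two chords shows that each of these functions is optimized in the limit. The proof needs no auxiliary function, no duality theorem, and no separate feasibility argument. It also yields strong duality for these problems and convergence of the distributions.

**Keywords:** maximum entropy, regularization, iterative scaling, coordinate ascent, convergence

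## 1. Introduction

Generalized maximum entropy (maxent) estimates a distribution by minimizing relative entropy plus a convex potential of the feature expectations. Dudík, Phillips, and Schapire (2007), abbreviated DPS below, proposed two algorithms for its dual. SUMMET changes one weight per iteration, and PLUMMET changes all of them. Their main convergence result (DPS, Theorems 20 and 21) states that both algorithms drive the dual objective to its supremum when the potential is a sum of coordinate potentials. This is the result that we reprove.

The difficulty is that the weights may diverge. It is easy to show that the possible gain from a small change of any one weight tends to zero. However, an unbounded sequence can be asymptotically stationary for a convex function without minimizing it. Moreover, the potential and its conjugate may be nonsmooth and may take infinite values.

Our proof rests on the fact that this difficulty does not arise in one dimension. The weights interact only through their Gibbs distribution, which lies in a compact simplex. Replacing that distribution by a cluster point leaves one fixed convex function for each weight, and these functions can be treated separately.

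Sections 2–4 set up the problem. Section 5 contains the convergence argument, which consists of Lemma 1 and the proof of Theorem 2. Section 6 applies the same argument to parallel updates.

### 1.1 Previous Work

Generalized iterative scaling is due to Darroch and Ratcliff (1972). Della Pietra, Della Pietra, and Lafferty (1997) and Collins, Schapire, and Singer (2002) analyze related algorithms for equality constraints using auxiliary functions and cluster points. Dudík, Phillips, and Schapire (2004) treat box constraints. Tseng and Bertsekas (1991) analyze dual coordinate ascent for strictly convex costs under linear constraints.

For arbitrary decomposable potentials, the only earlier proof that we know is that of DPS (see also Dudík and Schapire, 2006; Dudík, 2007). It applies Fenchel's duality theorem to each update to construct a second sequence, along which an auxiliary function tends to zero. It then bounds certain inner products with the possibly divergent weights (their Lemmas 18 and 23). That bound is used twice, first to show that a cluster point is feasible and then to show that it is optimal (their Lemma 19). Our Lemma 1 replaces all of these steps. We retain from DPS the use of a cluster point, the lower bounds that define the algorithms, and an identity for the dual objective. We derive the bounds and the identity below.

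Auslender and Crouzeix (1989) study the convex functions for which every stationary sequence is minimizing. Lemma 1 expresses, in terms of function values, the fact that convex functions of one variable have this property. We regard that fact as folklore; our contribution is the reduction of the convergence theorem to it. Measuring progress against a quadratic model in each coordinate is also standard (Tseng and Yun, 2009). Dudík, Schapire, and Telgarsky (2022) develop a general theory of minimization at infinity, which we do not need here.

## 2. Preliminaries

We follow the notation of DPS. Let $\mathcal X$ be a finite set and $\Delta$ the simplex of distributions on it. Fix a strictly positive $q_0\in\Delta$ and features $\mathbf f=(f_1,\dots,f_n)$, with $f_j:\mathcal X\to[0,1]$ as both algorithms require. For $p\in\Delta$, write $p[f]=\sum_x p(x)f(x)$. Relative entropy is

$$\mathrm D(p\parallel q)=\sum_{x:\,p(x)>0}p(x)\ln\frac{p(x)}{q(x)}\ .$$

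It is non-negative and, for positive $q$, strictly convex in $p$. The formula shows that $\mathrm D(p\parallel q)\to0$ as $q\to p$, even if $p$ has zero entries. The Gibbs distribution with weights $\boldsymbol\lambda\in\mathbb R^n$ is

$$q_{\boldsymbol\lambda}(x)=\frac{q_0(x)e^{\boldsymbol\lambda\cdot\mathbf f(x)}}{Z_{\boldsymbol\lambda}}\ ,\qquad Z_{\boldsymbol\lambda}=q_0\big[e^{\boldsymbol\lambda\cdot\mathbf f}\big]\ .$$

## 3. Convex Analysis Background

Let $\psi:\mathbb R\to(-\infty,\infty]$ be convex, and let $\operatorname{dom}\psi$ be the interval on which it is finite. The function is *proper* if this interval is non-empty and *closed* if it is lower semi-continuous. The conjugate of a proper $\psi$ is $\psi^*(v)=\sup_u[uv-\psi(u)]$. As a supremum of affine functions, $\psi^*$ is convex, lower semi-continuous, and never $-\infty$.

We use two textbook facts. First, a closed proper convex function is the conjugate of its conjugate (Rockafellar, 1970, Theorem 12.2). Equivalently, for every $u\in\mathbb R$,

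$$\inf_v\,[\psi^*(-v)+uv]=-\psi(u)\ . \tag{1}$$

Second, moving the endpoints of a chord to the right cannot decrease its slope. That is, for points of $\operatorname{dom}\psi$ with $a<b$, $a'<b'$, $a\le a'$ and $b\le b'$,

$$\frac{\psi(b)-\psi(a)}{b-a}\le\frac{\psi(b')-\psi(a')}{b'-a'}\ . \tag{2}$$

## 4. Generalized Maximum Entropy

A potential $\mathrm U(\mathbf u)=\sum_j\mathrm U_j(u_j)$ is *decomposable* if every $\mathrm U_j$ is closed, proper, convex, and bounded below. Its conjugate is $\sum_j\mathrm U_j^*$, so the primal and dual objectives of DPS are

$$P(p)=\mathrm D(p\parallel q_0)+\sum_j\mathrm U_j(p[f_j])\ ,\qquad Q(\boldsymbol\lambda)=-\ln Z_{\boldsymbol\lambda}-\sum_j\mathrm U_j^*(-\lambda_j)\ .$$

As in their paper, the potential is assumed decomposable and the primal feasible: $P(r)<\infty$ for some $r\in\Delta$. Note that $Q(\mathbf 0)=\sum_j\inf\mathrm U_j$ is finite.

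For any $p\in\Delta$, feasible or not, define convex functions of one variable by

$$g_{p,j}(v)=\mathrm U_j^*(-v)+v\,p[f_j]\ .$$

The two objectives then take parallel forms:

$$Q(\boldsymbol\lambda)=\mathrm D(p\parallel q_0)-\sum_j g_{p,j}(\lambda_j)-\mathrm D(p\parallel q_{\boldsymbol\lambda})\ , \tag{3}$$

$$P(p)=\mathrm D(p\parallel q_0)-\sum_j\inf g_{p,j}\ . \tag{4}$$

Equation (3), which is Equation (11) of DPS, holds because $\mathrm D(p\parallel q_0)-\mathrm D(p\parallel q_{\boldsymbol\lambda})=\boldsymbol\lambda\cdot p[\mathbf f]-\ln Z_{\boldsymbol\lambda}$. Equation (4) follows from Equation (1); both of its sides are $\infty$ when $p$ is infeasible. Comparing the two gives weak duality:

$$Q(\boldsymbol\lambda)\le P(p)\qquad\text{for all }\boldsymbol\lambda\in\mathbb R^n,\ p\in\Delta\ . \tag{5}$$

## 5. Selective-Update Algorithm

For $\boldsymbol\lambda$ with $Q(\boldsymbol\lambda)$ finite, let

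$$F_j(\boldsymbol\lambda,\delta)=\mathrm U_j^*(-\lambda_j)-\mathrm U_j^*(-\lambda_j-\delta)-\ln\big(1+(e^\delta-1)q_{\boldsymbol\lambda}[f_j]\big)\ .$$

> **SUMMET.** Start from $\boldsymbol\lambda_1=\mathbf 0$. In iteration $t$, choose a pair $(j,\delta)$ maximizing $F_j(\boldsymbol\lambda_t,\delta)$, and add $\delta$ to the $j$-th weight to obtain $\boldsymbol\lambda_{t+1}$.

DPS require the input to be *non-degenerate*, meaning that none of the sets $f_j(\mathcal X)$ and $\operatorname{dom}\mathrm U_j\cap[0,1]$ equals $\{0\}$ or $\{1\}$. This is needed only for the maximizing pair to exist, which we check in Appendix A.

Write $q_t=q_{\boldsymbol\lambda_t}$, and let $\eta_t=Q(\boldsymbol\lambda_{t+1})-Q(\boldsymbol\lambda_t)$ be the gain in iteration $t$. Adding $\delta$ to the $j$-th weight multiplies $Z_{\boldsymbol\lambda_t}$ by $q_t[e^{\delta f_j}]$. By convexity of the exponential, this factor is at most $1+(e^\delta-1)q_t[f_j]$. Hence

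$$\eta_t\ge\max_{j,\delta}F_j(\boldsymbol\lambda_t,\delta)\ge0\ ,$$

where the second inequality comes from $\delta=0$. In particular, every $Q(\boldsymbol\lambda_t)$ is finite.

For $b\in[0,1]$ and $|\delta|\le1$, the inequalities $\ln(1+s)\le s$ and $e^\delta\le1+\delta+\delta^2$ give

$$\ln\big(1+(e^\delta-1)b\big)\le(e^\delta-1)b\le\delta b+\delta^2\ . \tag{6}$$

Therefore, for all $t$, all $j$, and all $|\delta|\le1$,

$$\mathrm U_j^*(-\lambda_{t,j})-\mathrm U_j^*(-\lambda_{t,j}-\delta)-\delta\,q_t[f_j]\le\delta^2+\eta_t\ . \tag{7}$$

Apart from the finiteness of $Q(\boldsymbol\lambda_t)$, this is the only property of the algorithm that we use.

### 5.1 Convergence

**Lemma 1.** *Let $g:\mathbb R\to(-\infty,\infty]$ be convex, let $v_1,v_2,\ldots\in\operatorname{dom}g$, and let $\varepsilon_t\to0$. Suppose that*

$$g(v_t)-g(v_t+\delta)\le\delta^2+\varepsilon_t\qquad\text{for all }t\text{ and all }|\delta|\le1\ . \tag{8}$$

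*Then $g(v_t)\to\inf g$, whether the infimum is finite or $-\infty$.*

**Proof.** Otherwise there are $y\in\operatorname{dom}g$ and $\gamma>0$ such that $g(v_t)\ge g(y)+\gamma$ for infinitely many $t$. After passing to a subsequence and possibly reflecting the line, we may assume that this inequality and $v_t>y$ hold for all $t$.

Let $d_t=\min\{v_t,v_1\}-y$, so that $0<d_t\le d_1$. For any fixed $0<\theta\le\min\{1,1/d_1\}$,

$$\theta\gamma\ \le\ \theta\,\big[g(y+d_t)-g(y)\big]\ \le\ g(v_t)-g(v_t-\theta d_t)\ \le\ \theta^2d_1^2+\varepsilon_t\ .$$

The first inequality holds because $y+d_t$ is either $v_t$ or $v_1$. The second is Equation (2), which applies because $y\le v_t-\theta d_t$ and $y+d_t\le v_t$. The third is Equation (8). Letting $t\to\infty$ gives $\gamma\le\theta d_1^2$, which is false for small $\theta$. ∎

**Theorem 2.** *The sequence produced by* SUMMET *satisfies*

$$\lim_{t\to\infty}Q(\boldsymbol\lambda_t)=\sup_{\boldsymbol\lambda\in\mathbb R^n}Q(\boldsymbol\lambda)=\min_{p\in\Delta}P(p)\ ,$$

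*and $q_t$ converges to the unique minimizer of $P$.*

**Proof.** The values $Q(\boldsymbol\lambda_t)$ are non-decreasing by Equation (7) with $\delta=0$, and are at most $P(r)<\infty$ by Equation (5). Thus they converge, and $\eta_t\to0$. Since $\Delta$ is compact, the sequence $q_t$ has a cluster point. Let $p$ be any cluster point, and take a subsequence $q_\tau\to p$.

Replacing $q_\tau[f_j]$ by $p[f_j]$ in Equation (7) gives, for all $|\delta|\le1$,

$$g_{p,j}(\lambda_{\tau,j})-g_{p,j}(\lambda_{\tau,j}+\delta)\le\delta^2+\eta_\tau+\big|q_\tau[f_j]-p[f_j]\big|\ .$$

The last two terms tend to zero, so Lemma 1 yields $g_{p,j}(\lambda_{\tau,j})\to\inf g_{p,j}$ for every $j$. Also $\mathrm D(p\parallel q_\tau)\to0$. Equations (3) and (4) now give

$$\lim_{t\to\infty}Q(\boldsymbol\lambda_t)=\lim_{\tau\to\infty}Q(\boldsymbol\lambda_\tau)=P(p)\ .$$

By Equation (5), this value is both the supremum of $Q$ and the minimum of $P$. The minimizer of $P$ is unique by strict convexity. It is therefore the only cluster point of $q_t$, and so it is the limit. ∎

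*Remark.* Feasibility of $p$ is a consequence of the proof, since $P(p)$ turns out to equal a finite limit. This is why Lemma 1 allows the infimum to be $-\infty$.

*Remark.* Lemma 1 fails in two dimensions, so the coordinates must be separated before it is applied. A standard example is the convex function $v^2/w$ on the half-plane $w>0$. Along the points $(t,t^2)$ its gradient tends to zero and its value is $1$, whereas its infimum is $0$.

## 6. Parallel-Update Algorithm

For parallel updates, DPS assume that $\sum_jf_j(x)\le1$ for all $x$. Non-degeneracy now means only that none of the sets $f_j(\mathcal X)$ and $\operatorname{dom}\mathrm U_j\cap[0,1]$ equals $\{0\}$. For $\boldsymbol\lambda$ with $Q(\boldsymbol\lambda)$ finite, let

$$G_j(\boldsymbol\lambda,\delta)=\mathrm U_j^*(-\lambda_j)-\mathrm U_j^*(-\lambda_j-\delta)-(e^\delta-1)q_{\boldsymbol\lambda}[f_j]\ .$$

> **PLUMMET.** Start from $\boldsymbol\lambda_1=\mathbf 0$. In iteration $t$, choose $\delta_j$ maximizing $G_j(\boldsymbol\lambda_t,\cdot)$ for each $j$, and set $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\boldsymbol\delta$.

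**Theorem 3.** *All conclusions of Theorem 2 hold for* PLUMMET.

**Proof.** Define $q_t$ and $\eta_t$ as before. Jensen's inequality with weights $f_1(x),\dots,f_n(x)$ and $1-\sum_jf_j(x)$ gives

$$e^{\boldsymbol\delta\cdot\mathbf f(x)}\le1+\sum_j(e^{\delta_j}-1)f_j(x)\ .$$

Taking expectations under $q_t$ and using $\ln(1+s)\le s$, we find that $\ln Z_{\boldsymbol\lambda_{t+1}}-\ln Z_{\boldsymbol\lambda_t}\le\sum_j(e^{\delta_j}-1)q_t[f_j]$. Hence

$$\eta_t\ge\sum_j\max_\delta G_j(\boldsymbol\lambda_t,\delta)\ .$$

Each summand is non-negative because $G_j(\boldsymbol\lambda_t,0)=0$. Thus every $Q(\boldsymbol\lambda_t)$ is finite, and $\eta_t\ge G_j(\boldsymbol\lambda_t,\delta)$ for all $j$ and $\delta$. The second inequality of Equation (6) now gives Equation (7), so the proof of Theorem 2 applies unchanged. ∎

## 7. Conclusion and Future Research Directions

Convergence of SUMMET and PLUMMET follows from compactness of the simplex and monotonicity of chord slopes on the real line. The proof covers any sequence with finite dual values that satisfies Equation (7). In particular, it covers any method that gains at least as much in each iteration as a SUMMET step from the same point. Because the argument passes to a cluster point, it gives no convergence rate. It would be interesting to find an equally short quantitative proof.

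## Appendix A. Existence of the Updates

We verify that both algorithms are well defined, which DPS show in their Appendix G. Suppose that $Q(\boldsymbol\lambda)$ is finite, fix $j$, and let $b=q_{\boldsymbol\lambda}[f_j]$. The interval $\operatorname{dom}\mathrm U_j\cap[0,1]$ contains $r[f_j]$ and is therefore non-empty. For any $a$ in it, the definition of the conjugate gives

$$-\mathrm U_j^*(-\lambda_j-\delta)\le\mathrm U_j(a)+a(\lambda_j+\delta)\ .$$

Thus, with a finite constant $c$ independent of $\delta$,

$$F_j(\boldsymbol\lambda,\delta)\le c+a\delta-\ln(1-b+be^\delta)\ ,\qquad G_j(\boldsymbol\lambda,\delta)\le c+a\delta-b(e^\delta-1)\ .$$

For SUMMET, non-degeneracy lets us choose $0<a<1$, and it gives $0<b<1$ because $q_{\boldsymbol\lambda}$ is positive. For PLUMMET, it lets us choose $a>0$ and gives $b>0$. In each case the relevant upper bound tends to $-\infty$ as $|\delta|\to\infty$. The function being maximized is upper semi-continuous and vanishes at $\delta=0$, so it attains its maximum. Since $Q(\mathbf 0)$ is finite and neither update decreases $Q$, all iterations are defined by induction.
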